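\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{Train Tracks with Gaps: A Proof by Slide Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuszmaul showed that a train car with $n$ wheels at each end can be carried a distance $\ell$ on $O(\ell \log n / n)$ feet of track, however the wheels are arranged, and that some arrangements need this much. Nearly all of the work is in the lower bound. We prove that bound, for every $n$, from the pigeonhole principle and one harmonic sum. The car is explicit: print a logarithmic scale along its side, and leave out the wheels wherever the scale reads close to a whole number. The pigeonhole step follows an argument that Roche-Newton, Shkredov and Winterhof gave in prime fields. Our version needs no primes, no finite fields and no probability.
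\end{abstract}

\paragraph{Designing a Bad Train.}
Picture a railway so thrifty that its track is mostly missing. A car stays up as long as some wheel in its rear quarter and some wheel in its front quarter have track beneath them. With $n$ evenly spaced wheels in each quarter, the railway can lay about a $1/n$ fraction of the track and leave the rest as air.

Now suppose that you design the cars, and that you are paid a commission on track. Where should the wheels go?

Kuszmaul \cite{Kuszmaul}, who introduced this model, determined how well you can do. A fraction $O(\log n/n)$ of the track always suffices, and a random car forces a fraction $\Omega(\log n/n)$. His analysis of the random car uses McDiarmid's inequality and a union bound over all sparse tracks. This paper instead writes down a car and, for each sparse track, points to a place where it falls.

\paragraph{The Basic Observation: Sliding Is Multiplying.}
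Given a few real numbers, the pigeonhole principle finds one small multiplier that brings all of them close to integers. This is Dirichlet's argument for simultaneous approximation. A train cannot multiply, but it can slide, and on a slide rule the two are the same thing.

So turn the car into a slide rule. Each piece of track points at a number on the scale, and rolling the car forward multiplies all of these numbers by a common factor. If there are few pieces of track, then at some moment every piece under the car points almost at an integer. Those are the places where we leave out the wheels.

\paragraph{Earlier Work.}
The problem is a form of covering the integers by translates of a set. In that language the upper bound goes back to Lorentz \cite{Lorentz} and Newman \cite{Newman}, and Newman also proved a matching lower bound with a random set. The random proofs all show that a fixed sparse track is extremely unlikely to work, and then take a union bound. The first step can be done with Janson's inequality \cite[Theorem 4.1]{BJR} or, most simply, by finding many disjoint translates of the track \cite[proof of Theorem 1.2]{ABS}.

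There are also short algebraic constructions in finite groups. Alon, Bukh and Sudakov \cite[proof of Theorem 1.3(a)]{ABS} use hyperplanes in a finite field to obtain a set containing a translate of every small set. Closest to this paper, Roche-Newton, Shkredov and Winterhof \cite[Proposition 5.1]{RSW} use Dirichlet's theorem to show that $\Omega(\log p)$ dilates of the middle third of $\mathbb{F}_p$ are needed to cover $\mathbb{F}_p^*$. The use of Dirichlet's argument for this purpose is theirs. To turn their example into a train, one would take a prime near $n$ from Bertrand's postulate, use a primitive root to convert dilates into translates, and unroll the resulting cycle, adjusting the set to leave enough wheels.

Our contribution is to run the argument on a real logarithmic scale, which can be stretched to fit a car of any length. A one-line count of wheels then replaces both theorems of number theory, as well as the unrolling. If those theorems are taken for granted, the two routes are of similar length, but ours has nothing to take for granted.

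\paragraph{Paper Outline.}
Section \ref{sec:upper} sets up the model and recalls the short proof of the upper bound. Section \ref{sec:lower} gives the new proof of the lower bound. Together they establish the full tradeoff of \cite{Kuszmaul}. Section \ref{sec:det}, which is optional, removes probability from the upper bound as well.

\section{Supporting Any Arrangement of Wheels}\label{sec:upper}

Write $[m]=\{1,\dots,m\}$. As in \cite{Kuszmaul}, we look only at the rear quarter of the car, since laying separate track for the front quarter costs just a constant factor. The rear quarter is $f$ feet long, and its \defn{wheels} form a set $C\subseteq[f]$ of size $n$. A track of length $\ell\ge f$ is a set $T\subseteq[\ell]$ of one-foot \defn{pillars}. The track \defn{supports} the car if
\[
(C+k)\cap T\neq\emptyset \qquad\text{for every offset } k\in\{0,1,\dots,\ell-f\}.
\]

The following construction is that of \cite{Newman,Kuszmaul}. Put a pillar at each site of $[\ell]$ independently with probability $p=(\ln n)/n$. A given offset is left unsupported with probability $(1-p)^n\le e^{-pn}=1/n$. Check each of the at most $\ell$ offsets in time $O(n)$, and if it is unsupported, add a pillar under one of its wheels. On average this uses at most $p\ell+\ell/n$ pillars, which proves the first half of the tradeoff.

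\begin{thm}\label{thm:upper}
For every $n$-element set $C\subseteq[f]$ and every $\ell\ge f$, a track of length $\ell$ that supports $C$ can be built in time $O(\ell n)$, with at most $\ell(1+\ln n)/n$ pillars in expectation.
\end{thm}

\section{A Matching Lower Bound from a Slide Rule}\label{sec:lower}

Take $f=2n$. We will build a car with at least $n$ wheels such that every track $T\subseteq[4n]$ supporting it has $20^{|T|}>n/4$. For $n<12$ any such car will do, because $T$ cannot be empty. So assume $n\ge12$, and set
\[
Q=\lfloor n/4\rfloor,\qquad L=\frac{2n}{\ln Q},\qquad x(u)=Qe^{-u/L}\quad(u\in\mathbb{R}).
\]
Call $x(u)$ the \defn{reading} at $u$. Along the car, as $u$ goes from $0$ to $2n$, the reading falls from $Q$ to $1$. Paint a point of $[0,2n]$ \defn{red} if its reading is less than $1/20$ away from an integer. Each foot of the car that is free of paint gets a wheel:
\[
C=\{\,j\in[2n] : (j-1,j]\text{ contains no red point}\,\}.
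\]

\paragraph{The Car Has Enough Wheels.}
The red points form one stripe for each integer reading $m\in[Q]$. Since $\ln(1+z)\le z$, the $m$-th stripe has length at most
\[
L\ln\frac{20m+1}{20m-1}\le\frac{2L}{20m-1}\le\frac{L}{8m}.
\]
A stripe of length $d$ meets at most $d+2$ of the feet $(j-1,j]$. As $\ln Q\ge1$, the number of feet without a wheel is therefore at most
\[
\sum_{m=1}^{Q}\Bigl(\frac{L}{8m}+2\Bigr)\le\frac{L(1+\ln Q)}{8}+2Q\le\frac n2+\frac n2 .
\]
Hence $|C|\ge n$.

\paragraph{The Car Falls Through Every Sparse Track.}
Suppose that $20^{|T|}\le Q$. Cut $[0,1)$ into $20$ equal half-open intervals. For each $a\in\{0,1,\dots,Q\}$, make a list recording, for every pillar $t\in T$, which interval contains the fractional part of $a\,x(t)$. There are at most $Q$ possible lists, so two numbers $a<b$ have the same list. For $q=b-a\in[Q]$, every number $q\,x(t)$ with $t\in T$ is then less than $1/20$ away from an integer.

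Let $s=L\ln q\in[0,2n]$, and roll the car to the offset $k=\lfloor s\rfloor$. If foot $j\in[2n]$ now stands over a pillar $t=j+k$, then the point $t-s$ lies in $(j-1,j]$, and its reading is
\[
x(t-s)=e^{s/L}x(t)=q\,x(t).
\]
That point is red, so foot $j$ has no wheel. Thus $(C+k)\cap T=\emptyset$, and the car falls.

A supporting track must therefore have $20^{|T|}\ge Q+1>n/4$. Since $20<e^3$, this gives $|T|>\frac13\ln(n/4)$.

\paragraph{Longer Tracks.}
Removing wheels never helps the track, so we may keep exactly $n$ of them. A track of length $\ell$ contains $\lfloor \ell/(4n)\rfloor$ disjoint blocks of $4n$ consecutive sites. While the car is inside a block, only the pillars of that block can hold it up, so the bound applies to each block separately. We have proved the second half of the tradeoff.

\begin{thm}\label{thm:lower}
For every $n\ge1$ there is an $n$-element set $C\subseteq[2n]$ such that every $T\subseteq[4n]$ meeting all of $C,\,C+1,\dots,C+2n$ satisfies
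\[
|T|>\tfrac13\ln(n/4).
\]
For every $\ell\ge4n$, a track of length $\ell$ that supports $C$ has more than $\frac13\lfloor \ell/(4n)\rfloor\ln(n/4)$ pillars, which is $\Omega(\ell\log n/n)$.
\end{thm}

The parameters $f=2n$ and $\ell=4n$ are those of \cite[Section 2]{Kuszmaul}, where the bound obtained is $\frac14\ln n$ pillars for large $n$.\footnote{The theorem closing that section displays $\Omega((\ln n)/n)$, which should be read as the fraction of sites holding a pillar.} Ours is at least as strong for all $n\ge256$. Random constructions remain useful for finer questions, such as the behavior of a typical car and the best leading constant \cite{Newman,BJR}.

\section{Building Track Without Coin Flips}\label{sec:det}

Kuszmaul \cite[Section 3.1]{Kuszmaul} derandomizes Theorem \ref{thm:upper} by the method of conditional probabilities. His decision rule can also be analyzed directly, in the spirit of Young's oblivious rounding \cite{Young}, and it then needs no repair step.

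Let a pillar cost one dollar, and again put $p=(\ln n)/n$. Give every site $p$ dollars and every offset $(1-p)^n\le1/n$ dollars, for a total of at most $\ell(1+\ln n)/n$. Visit the sites $t=1,\dots,\ell$ in order. At site $t$, let $W$ be the combined balance of the offsets $k$ with $t\in C+k$.
\begin{itemize}
\item If $W+p\ge1$, the site and these offsets hand over all of their money, and a pillar is built at $t$.
\item Otherwise, the site pays these offsets interest, multiplying each of their balances by $1/(1-p)$. It can afford this, since the cost is $Wp/(1-p)\le p$.
\end{itemize}
An offset that gets no pillar at its first $n-1$ sites reaches its last site holding $1-p$ dollars, so a pillar is built there. Every offset is thus supported. No money is ever created, so the initial total bounds the number of pillars. Finally, each site involves at most $n$ offsets, which gives the running time.

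\begin{thm}
For every $n$-element set $C\subseteq[f]$ and every $\ell\ge f$, a track of length $\ell$ that supports $C$ and has at most $\ell(1+\ln n)/n$ pillars can be built deterministically with $O(\ell n)$ arithmetic operations.
\end{thm}

\end{document}
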